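# A characterization of the regular kernels η for which Minty's theorem holds for η-monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolvents of η-monotone operators are usually obtained by making the surjectivity of $H+\lambda M$ part of the definition. We determine when it follows from maximality, as in Minty's theorem. The kernel η takes values in a reflexive Banach space $E$ of dimension at least two. The pair $(H,\eta)$ is assumed *regular*: η is continuous, skew, nonzero off the diagonal and a local homeomorphism in one variable at the diagonal, while $H$ is continuous, bounded on bounded sets and uniformly η-monotone in a coercive sense. We prove that Minty's theorem holds if and only if $\eta(x,y)$ is a positive multiple of $g(x)-g(y)+B(g(x),g(y))$, where $g$ is a homeomorphism onto an open convex subset of $E$ and $B$ is bounded, bilinear and alternating. In that case η-monotonicity is ordinary monotonicity in other coordinates. The term $B$ is needed in general, but it vanishes under the usual Lipschitz and strong monotonicity conditions.

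*2020 Mathematics Subject Classification.* 47H05; 47J22; 49J40; 52A01.

*Keywords.* Minty's theorem, maximal η-monotone operator, general $(H,\eta)$-monotone operator, proximal mapping, straight line space.

## 1. Introduction

Minty [17] proved that a monotone operator $M$ on a Hilbert space is maximal exactly when $I+\lambda M$ is onto for $\lambda>0$. This is why resolvents exist, and it underlies the proximal methods for variational inclusions. In variational-like problems the difference $x-y$ is replaced by a kernel $\eta(x,y)$. Proximal mappings for such problems were introduced by Ding and Luo [10] and by Lee, Ansari and Yao [15]. Huang and Fang [13] then defined maximal η-monotone operators by the range condition itself. The same device is used for $(H,\eta)$-monotone operators in Hilbert spaces [11] and in Banach spaces [16].

Balooee, Postolache and Yao [1] showed that a later class, the $C_n$-η-monotone mappings, consists of general $(H,\eta)$-monotone operators written differently. They also state without proof, after their Definition 2.4, that the range condition for an η-monotone operator is equivalent to maximality of its graph. Two basic questions arise. For which kernels is this equivalence true? And when it is true, is the resulting theory different from the classical one?

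The closest results known to us concern $\eta(x,y)=J(x-y)$, where $J$ is a duality mapping and η-monotonicity means accretivity. Crandall and Liggett [9] found maximal accretive operators that are not $m$-accretive. Cernès [6] proved that, if a space and its dual are uniformly convex, the two notions agree only in Hilbert space; see also Reich [18]. For the kernel $x-y$, replacements for the identity in Minty's theorem are studied in [2]. Versions of the question in the Heisenberg group and in CAT(0) spaces appear in [4] and [7]. In each of these settings a geometry is given in advance. A general kernel comes with no compatible lines, convexity or invariance.

We answer both questions for regular pairs $(H,\eta)$ (Definition 2.2), with η valued in a reflexive space of dimension at least two. For $H=I$ in a Hilbert space, this covers every skew $C^1$ kernel that is Lipschitz and strongly monotone in the customary sense. Theorem 4.6 says that Minty's theorem holds exactly when

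$$\eta(x,y)=c(x,y)\big[g(x)-g(y)+B(g(x),g(y))\big],\qquad c(x,y)>0,$$

with $g$ a homeomorphism onto an open convex set and $B$ bounded, bilinear and alternating. Under the usual Lipschitz and strong monotonicity conditions, Theorem 4.7 shows that $B=0$ and that $g$ is onto. The general $(H,\eta)$-monotone operators are then precisely the compositions $T\circ g$ with $T$ maximal monotone. Under these conditions, therefore, a regular pair either fails Minty's theorem or gives the classical theory after a substitution.

The main work lies in necessity. We construct lines and convexity from the surjectivity property, and introduce coordinates by a theorem of Cantwell and Kay [5]. Our use of sets on which the monotonicity inequality is an equality is modelled on infinitesimal motions and parallel drawings in rigidity theory [21]. Sufficiency is reduced to classical results of Browder and Rockafellar.

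Section 2 contains the definitions and elementary facts. Section 3 builds the geometry of the kernel, and Section 4 proves the main theorems. Section 5 gives a counterexample to the equivalence stated in [1] and a kernel for which the term $B$ cannot be removed.

## 2. Preliminaries and Basic Facts

Throughout, $X$ and $E$ are real Banach spaces, $E$ is reflexive, $\dim E\ge2$, and $\eta:X\times X\to E$ and $H:X\to E^*$ are given. The setting of [1] is $X=E$. Operators $M:X\rightrightarrows E^*$ are identified with their graphs.

We write $a\sim b$ if $a=sb$ for some $s>0$, and $\nu(a)=a/\|a\|$ for $a\neq 0$. The set of nonnegative linear combinations of a set $F$ is $\operatorname{cone}F$. The annihilator of $W\subset E$ is $W^\perp$. The polar of a cone $C\subset E$ is $C^\circ=\{w\in E^*:\langle w,a\rangle\le0\text{ for all }a\in C\}$.

**Definition 2.1.** An operator $M$ is

(i) *η-monotone* if $\langle u-v,\eta(x,y)\rangle\ge0$ for all $(x,u),(y,v)\in M$;

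(ii) *graph-maximal* if it is η-monotone and has no proper η-monotone extension;

(iii) *general $(H,\eta)$-monotone* if it is η-monotone and $(H+\lambda M)(X)=E^*$ for all $\lambda>0$.

The pair $(H,\eta)$ has the *Minty property* if every graph-maximal operator is general $(H,\eta)$-monotone.

**Definition 2.2.** The pair $(H,\eta)$ is *regular* if the following hold.

**(R1)** η is continuous, $\eta(x,y)=-\eta(y,x)$, and $\eta(x,y)\ne0$ for $x\ne y$.

**(R2)** For each $y$, the map $\eta(\cdot,y)$ sends some open neighbourhood of $y$ homeomorphically onto an open neighbourhood of $0$.

**(R3)** $H$ is continuous and bounded on bounded sets. For each bounded $Y\subset X$ there is a nondecreasing function $m=m_Y$, with $m(0)=0$, $m(r)>0$ for $r>0$ and $m(r)\to\infty$ as $r\to\infty$, such that

$$\langle Hx-Hy,\eta(x,y)\rangle\ge m(\|x-y\|)\,\|\eta(x,y)\|\qquad(x\in X,\ y\in Y).$$

**Remark 2.3.** The usual hypotheses of the subject are that, for some $\tau,\rho,\theta>0$,

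$$\|\eta(x,y)\|\le\tau\|x-y\|,\quad \|Hx-Hy\|\le\rho\|x-y\|,\quad \langle Hx-Hy,\eta(x,y)\rangle\ge\theta\|x-y\|^2. \tag{1}$$

They imply (R3), with $m(r)=\theta r/\tau$, and the last part of (R1).

Suppose that $X=E$ is a Hilbert space, $H=I$, and η is skew, of class $C^1$ and satisfies (1). Then the derivative of $\eta(\cdot,y)$ at $y$ is coercive. The Lax–Milgram and inverse function theorems give (R2), so the pair is regular. If $X=E$ is finite-dimensional and (R1) holds, then (R2) only asks that $\eta(\cdot,y)$ be injective near $y$.

From now on $(H,\eta)$ is regular. Graph-maximal operators then have norm-closed graphs, by continuity of η. For a finite-dimensional subspace $W\subset E$, we call $Z\subset X$ a *$W$-set* if $\eta(Z\times Z)\subset W$.

**Lemma 2.4.** *Let $M$ be η-monotone, let $Y\subset X$ be bounded, and let $W\subset E$ be a finite-dimensional subspace.*

(i) *If $a\in(H+M)(x)$, $b\in(H+M)(y)$ and $y\in Y$, then $m_Y(\|x-y\|)\le\|a-b\|$. If $H+M$ is onto, then $M$ is graph-maximal and $R_M=(H+M)^{-1}$ is a continuous map of $E^*$ onto $\operatorname{dom}M$.*

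(ii) *If $x,y$ lie in a $W$-set and $y\in Y$, then $m_Y(\|x-y\|)\le\|(Hx-Hy)|_W\|$. Bounded $W$-sets are relatively compact.*

(iii) *If $C\subset E$ is a closed convex cone and $M(p)\supset u+C^\circ$ for some $u$, then $\eta(z,p)\in C$ for all $z\in\operatorname{dom}M$.*

(iv) *If $\operatorname{dom}M$ is a $W$-set, then $M$ has a graph-maximal extension whose domain is a $W$-set.*

*Proof.* (i) The estimate follows from (R3) and

$$\langle a-b,\eta(x,y)\rangle\ge\langle Hx-Hy,\eta(x,y)\rangle.$$

It makes $R_M$ single-valued and continuous. Suppose that $H+M$ is onto and $M\cup\{(x,u)\}$ is η-monotone. Write $Hx+u=Hy+v$ with $(y,v)\in M$. The estimate gives $x=y$, and hence $u=v$.

(ii) The estimate is immediate from (R3). A bounded sequence $(x_n)$ in a $W$-set has a subsequence along which $Hx_n|_W$ converges. By the estimate, this subsequence is Cauchy.

(iii) If $v\in M(z)$, then $\langle v-u-w,\eta(z,p)\rangle\ge0$ for all $w\in C^\circ$. Scale $w$ and apply the bipolar theorem.

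(iv) By Zorn's lemma, choose $M'$ maximal among the η-monotone extensions of $M$ whose domains are $W$-sets. Then $M'(x)+W^\perp=M'(x)$ for $x\in\operatorname{dom}M'$. If $M'\cup\{(z,v)\}$ is η-monotone, its domain is a $W$-set by (iii). Hence $(z,v)\in M'$. □

## 3. Lines, Segments and Triangles Determined by the Kernel

In this section $(H,\eta)$ is regular and has the Minty property. A *line* is a set

$$L(p,e)=\{x\in X:\eta(x,p)\in\mathbb Re\},\qquad p\in X,\quad e\in E,\quad \|e\|=1.$$

In $X$, the words line, segment and collinear will always refer to these lines.

**Lemma 3.1.** *The line $L=L(p,e)$ is an $\mathbb Re$-set, and $h(x)=\langle Hx,e\rangle$ maps it homeomorphically onto $\mathbb R$. The inverse map γ satisfies $\eta(\gamma(t),\gamma(s))\sim e$ for $t>s$. Two distinct points lie on exactly one line, and every half-line is unbounded.*

*Proof.* Call a continuous map γ from an interval into $X$ an *arc* if $h(\gamma(t))=t$ and $\eta(\gamma(t),\gamma(s))\sim e$ for $t>s$.

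Let $x\in L$. By Lemma 2.4(iv), $\{p,x\}\times\{0\}$ has a graph-maximal extension whose domain $Z$ is an $\mathbb Re$-set. The Minty property and Lemma 2.4(i) show that $Z$ is connected. By Lemma 2.4(ii), $h|_Z$ has a continuous inverse, which is an arc by (R3). Thus some arc passes through $p$ and $x$.

Two arcs that agree at one parameter agree wherever both are defined. Indeed, their coincidence set is relatively closed. Suppose that $\gamma_1(t_0)=\gamma_2(t_0)=z$ and that both arcs continue to the right of $t_0$. For small $\varepsilon>0$, each set $\eta(\gamma_i([t_0,t_0+\varepsilon]),z)$ is a nondegenerate initial segment of $\mathbb R_+e$. By (R2), for $t>t_0$ close to $t_0$ we have $\gamma_1(t)=\gamma_2(t')$ for some $t'$. Applying $h$ gives $t=t'$. The same argument works on the left, so the coincidence set is also relatively open.

The arcs through $p$ therefore combine into a continuous bijection $\gamma:I\to L$, where $I$ is an interval and $h(\gamma(t))=t$. This map is an arc on each side of $h(p)$. We must still compare points on opposite sides.

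Let $M$ be a graph-maximal extension of the η-monotone set

$$(L\times\{0\})\cup(\{p\}\times e^\perp).$$

By Lemma 2.4(iii), $\operatorname{dom}M=L$. Take $t_-<t<t_+$ in $I$ on one side of $h(p)$, and put $z=\gamma(t)$. Comparison with $(\gamma(t_\pm),0)$ gives $M(z)\subset e^\perp$.

Given $v\in e^\perp$, consider the polygonal path in $E^*$ with vertices $H\gamma(t_-)$, $Hz+v$, $H\gamma(t_+)$. Along it, $h\circ R_M$ passes from $t_-$ to $t_+$. So some point $a$ of the path has $R_Ma=z$. Then $\langle a,e\rangle=t$, which forces $a=Hz+v$. Hence $M(z)=e^\perp$, and Lemma 2.4(iii) gives $\eta(x,z)\in\mathbb Re$ for all $x\in L$. Such points $z$ are dense in $L$. Thus $L$ is an $\mathbb Re$-set, and γ is an arc by (R3).

It follows that $L=L(z,e)$ for every $z\in L$, which gives uniqueness of the line through two points. By (R2), $I$ is open. By Lemma 2.4(ii), γ sends Cauchy sequences to bounded sequences, and then to Cauchy sequences. As $L$ is closed, $I$ is closed, so $I=\mathbb R$. Finally, half-lines are unbounded because $H$ is bounded on bounded sets. □

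The order on a line defines closed and open segments $[x,y]$ and $(x,y)$. For distinct points, $z\in(x,y)$ holds exactly when $\eta(z,x)\sim\eta(y,z)$.

**Lemma 3.2.** *Let $p,x,y$ be noncollinear. Then $\eta(x,p)$ and $\eta(y,p)$ are linearly independent, and their span contains $\eta(z,p)$ for every $z$ on the line through $x,y$. Moreover, $z\mapsto\mathbb R_+\eta(z,p)$ is a bijection from $[x,y]$ onto the set of rays in $\operatorname{cone}\{\eta(x,p),\eta(y,p)\}$.*

*Proof.* Let $e,h,\gamma$ be as in Lemma 3.1 for the line through $x,y$, and put $\phi(t)=\eta(\gamma(t),p)$. Since $p$ is off this line, $\phi(t)\notin\mathbb Re$, and $\phi(s),\phi(t)$ are independent for $s\ne t$.

It suffices to show that φ takes values locally in a two-dimensional subspace. The subspaces for overlapping open intervals then coincide, so $\phi(\mathbb R)$ lies in one plane. A continuous polar angle of φ in that plane is injective modulo π. It is therefore strictly monotone, and any two of its values differ by less than π. This gives all the assertions.

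Fix $t_0$. Choose $w\in e^\perp$ and $t_1<t_0<t_2$ with $\langle w,\phi(t_i)\rangle>0$ for $i=1,2$. Put $x_i=\gamma(t_i)$ and $F=\{p,x_1,x_2\}$, and let

$$C_q=\operatorname{cone}\{\eta(q',q):q'\in F\}\qquad(q\in F).$$

The set $\bigcup_{q\in F}\{q\}\times C_q^\circ$ is η-monotone. Extend it to $M$ by Lemma 2.4(iv), with $W=\operatorname{span}\eta(F\times F)$. Note that $\mathbb R_+w\subset M(x_1)\cap M(x_2)$.

For each $n$, the map $R_M$ sends the affine segment $nw+[Hx_1,Hx_2]$ to a path from $x_1$ to $x_2$. By Lemma 2.4(i), all these paths lie in one bounded set. Given $t\in(t_1,t_2)$, choose $a_n\in[Hx_1,Hx_2]$ so that $z_n=R_M(nw+a_n)$ satisfies $h(z_n)=t$. By Lemma 2.4(ii), a subsequence converges to some $z$.

Compare $(z_n,nw+a_n-Hz_n)\in M$ with $(x_1,0)\in M$, divide by $n$ and pass to the limit. This gives $\langle w,\eta(z,x_1)\rangle\ge0$. On the other hand, Lemma 2.4(iii) gives

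$$\eta(z,x_1)\in\operatorname{cone}\{e,-\phi(t_1)\},\qquad \eta(z,p)\in\operatorname{cone}\{\phi(t_1),\phi(t_2)\}.$$

The first inclusion now forces $\eta(z,x_1)\in\mathbb R_+e$, so $z=\gamma(t)$. The second shows that $\phi(t)$ lies in the span of $\phi(t_1),\phi(t_2)$. □

Together with Lemma 3.1 for the collinear case, this yields

$$\eta(z,p)\in\operatorname{cone}\{\eta(x,p),\eta(y,p)\}\qquad(z\in[x,y],\ p\in X). \tag{2}$$

We next verify the axioms of Peano and Pasch.

**Lemma 3.3.** *Let $a,b,c\in X$ be noncollinear, and let $x\in(a,c)$.*

(i) *For each $y\in(x,b)$ there is $z\in(a,b)$ with $y\in(c,z)$.*

(ii) *For each $z\in(a,b)$ the segments $(x,b)$ and $(c,z)$ meet.*

*Proof.* We have $\eta(x,c)\sim\eta(a,c)$. By Lemma 3.2, the relation $\eta(y,c)\sim\eta(z,c)$ is therefore a bijection between the points $y\in(x,b)$ and $z\in(a,b)$.

Take corresponding points $y,z$. The vector $\eta(y,b)\sim\eta(x,b)$ is a strictly positive combination of $\eta(c,b)$ and $\eta(z,b)\sim\eta(a,b)$. By Lemma 3.2, the line through $b,y$ meets $(c,z)$. It meets the line through $c,z$ only at $y$. Hence $y\in(c,z)$, which proves both parts. □

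Call $z$ an *inner point* of $(x_1,x_2,x_3)$ if the vectors $\eta(x_i,z)$ are pairwise independent and

$$\sum_{i=1}^3t_i\,\eta(x_i,z)=0\quad\text{for some }t_1,t_2,t_3>0. \tag{3}$$

Lemma 3.2 then gives $y\in(x_1,x_2)$ with $z\in(y,x_3)$. Thus the $x_i$ are noncollinear, and (2) implies

$$\eta(z,p)\in\operatorname{cone}\{\eta(x_1,p),\eta(x_2,p),\eta(x_3,p)\}\qquad(p\in X). \tag{4}$$

**Lemma 3.4.** *Let $z$ be an inner point of $(x_1,x_2,x_3)$, with weights as in (3). Let $G=\{(x_i,u_i):i=1,2,3\}$ be η-monotone.*

(i) *We have $\sum_it_i\langle u_i,\eta(x_i,z)\rangle\ge0$.*

(ii) *If $\dim E=2$, then $z$ lies in the domain of every graph-maximal extension of $G$.*

*Proof.* Let $M\supset G$ be any graph-maximal operator whose domain is a $W$-set for some finite-dimensional $W$. Put

$$p_n=R_{M/n}(Hz),\qquad v_n=n(Hz-Hp_n)\in M(p_n).$$

By Lemma 2.4(i) and (ii), $(p_n)$ is bounded and we may assume that $p_n\to p$. Monotonicity gives

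$$\langle v_n,\eta(x_i,p_n)\rangle\le\langle u_i,\eta(x_i,p_n)\rangle\qquad(i=1,2,3). \tag{5}$$

Dividing by $n$, we obtain $\langle Hz-Hp,\eta(x_i,p)\rangle\le0$ in the limit. By (4), $\langle Hz-Hp,\eta(z,p)\rangle\le0$. Hence $p=z$.

(i) Let $C=\operatorname{cone}\{\eta(x_2,x_1),\eta(x_3,x_1)\}$. Adding $\{x_1\}\times(u_1+C^\circ)$ to $G$ preserves η-monotonicity. By Lemma 2.4(iii) and (iv), we may therefore choose $M$ so that $\eta(p_n,x_1)\in C$.

For large $n$ we have $p_n\ne x_1$, and by Lemma 3.2 the line through $x_1,p_n$ contains some $y_n\in[x_2,x_3]$. If $y_n=p_n$, then $\eta(x_2,p_n)$ and $\eta(x_3,p_n)$ are dependent. Otherwise $\eta(x_1,p_n)$ is parallel to $\eta(y_n,p_n)$, which lies in their span by (2). In both cases there is a nontrivial relation $\sum_it_i^n\eta(x_i,p_n)=0$.

The relation (3) is unique up to a factor, so we can normalize the coefficients to have $t_i^n\to t_i$. For large $n$ they are positive. Multiply (5) by $t_i^n$, add, and pass to the limit.

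(ii) Every graph-maximal extension is allowed above, with $W=E$. The vectors $\eta(x_i,z)$ positively span $E$, so (5) shows that $(v_n)$ is bounded. Any cluster point belongs to $M(z)$. □

## 4. Representation of the Kernel and Surjectivity Results

**Definition 4.1.** A *representation* of η consists of a homeomorphism $g$ of $X$ onto an open convex set $\Omega\subset E$ and a bounded alternating bilinear map $B:E\times E\to E$ such that

$$\eta(x,y)\sim g(x)-g(y)+B(g(x),g(y))\qquad(x,y\in X).$$

**Proposition 4.2.** *If $(H,\eta)$ is regular, has the Minty property and $\dim E=2$, then η has a representation with $B=0$.*

*Proof.* By (R2), $\dim X=2$. Identify $E$ and $E^*$ with $\mathbb R^2$, and let $Q$ be rotation through a right angle. Call a continuous injection $g$ from a nonempty open subset of $X$ into $E$ a *chart* if

$$g(z)-g(z')\in\mathbb R\,\eta(z,z')$$

for all $z,z'$ in its domain.

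The set Δ of inner points of a noncollinear triple $(x_1,x_2,x_3)$ is open, and such sets cover $X$ by (R2). We construct a chart on each nonempty Δ.

The three vectors $\eta(x_i,x_j)$, $i<j$, are pairwise independent and lie in a plane. So there are distinct $q_1,q_2,q_3\in E$ with $q_i-q_j\in\mathbb R\eta(x_i,x_j)$. Both sets $\{(x_i,\pm Qq_i):i=1,2,3\}$ are η-monotone. Let $M_\pm$ be graph-maximal extensions of them.

For $z\in\Delta$, the sets $M_\pm(z)$ are nonempty by Lemma 3.4(ii). If $v_\pm\in M_\pm(z)$, then $\langle v_++v_-,\eta(x_i,z)\rangle\le0$ for all $i$, so $v_-=-v_+$. Hence $M_+=-M_-$ is single-valued on Δ. Using the monotonicity of both operators, we find that $g_\Delta=Q^{-1}M_+$ satisfies

$$g_\Delta(z)-g_\Delta(z')\in\mathbb R\eta(z,z'),\qquad g_\Delta(z)-q_i\in\mathbb R\eta(z,x_i).$$

The second relation shows that $g_\Delta$ is continuous. If $g_\Delta(z)=g_\Delta(z')$, this value differs from two of the $q_i$, say $q_1$ and $q_2$. Then $z'$ lies on the line through $x_1,z$ and on the line through $x_2,z$. So $z'=z$, and $g_\Delta$ is a chart.

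Two charts on the same open set differ by a unique map $q\mapsto\alpha q+b$ with $\alpha\ne0$. Indeed, such a map makes them agree at two points. They then agree off the line through these points, and hence everywhere, since lines have empty interior by (R2). The germs of charts thus form a covering space of $X$. As $X$ is simply connected, some $g:X\to E$ is locally a chart.

Let γ parametrize a line $L(p,e)$. Then $g\circ\gamma$ is a continuous, locally injective map of $\mathbb R$ into an affine line parallel to $e$. It is therefore strictly monotone. Consequently $g$ maps segments onto affine segments, and

$$g(x)-g(y)=\kappa(x,y)\eta(x,y),\qquad \kappa(x,y)\ne0\quad(x\ne y).$$

The function κ is continuous on the connected set of pairs of distinct points. Replacing $g$ by $-g$ if necessary, we have $\kappa>0$. The image of $g$ is convex, and invariance of domain completes the proof. □

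In higher dimensions we use two published results. The first is the embedding theorem for straight line spaces; see also [8].

**Theorem 4.3** (Cantwell and Kay [5]). *Let a set carry a family of lines, each ordered like $\mathbb R$. Suppose that two distinct points lie on exactly one line and that the assertions of Lemma 3.3 hold. Suppose also that no three points generate the whole set under repeated joining by lines. Then the set admits a bijection onto an algebraically open convex subset Ω of a real vector space, which preserves betweenness and identifies the lines with the nonempty intersections of Ω with affine lines.*

**Theorem 4.4** (Fundamental theorem of projective geometry; see [12]). *Let $V,E$ be real vector spaces with $\dim E\ge3$, possibly infinite. A bijection between their projective spaces that maps projective lines onto projective lines is induced by a linear bijection $V\to E$.*

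**Proposition 4.5.** *If $(H,\eta)$ is regular, has the Minty property and $\dim E\ge3$, then η has a representation.*

*Proof. Step 1: linear coordinates.* Let $p\in X$, and let $S\subset E$ be a two-dimensional subspace. By Lemmas 3.1 and 3.2, the set $\{x:\eta(x,p)\in S\}$ is closed under joining by lines. It is proper by (R2), and any three points lie in such a set. So Theorem 4.3 gives a bijection $g:X\to\Omega\subset V$, where $V$ has no topology yet. We assume $0\in\Omega$ and write $\tilde\eta(p,q)=\eta(g^{-1}p,g^{-1}q)$.

Fix $p\in\Omega$. To a ray $\mathbb R_+k$ of $V$ assign the ray of $\tilde\eta(p+tk,p)$ for small $t>0$. By Lemma 3.1 and (R2), this is a well-defined bijection onto the rays of $E$, and it respects opposite rays. By Lemma 3.2, it maps the cone generated by two independent rays onto the cone generated by their images.

By Theorem 4.4, it is induced up to sign by a linear bijection $A(p):V\to E$. The image of the ray of $k+l$ shows that the signs for independent $k,l$ agree. We may thus arrange that

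$$\tilde\eta(q,p)\sim A(p)(q-p)\qquad(p,q\in\Omega).$$

By skewness, for $p\ne q$ there is $\mu(p,q)>0$ with

$$A(p)(p-q)=\mu(p,q)A(q)(p-q),\qquad \mu(p,q)\mu(q,p)=1.$$

*Step 2: removing the factors μ.* Let $z,p_1,p_2\in\Omega$ be noncollinear. Choose $p_3\in\Omega$ so that $z=\sum_it_ip_i$ with $t_i>0$ and $\sum_it_i=1$. Then $\sum_it_iA(z)(p_i-z)=0$, so $z$ corresponds to an inner point of the triple.

Put $u_3=0$ and choose $u_1,u_2\in E^*$ with

$$\langle u_i,A(p_i)(p_3-p_i)\rangle=0\quad(i=1,2),$$

$$\langle u_1,A(p_1)(p_2-p_1)\rangle=\mu(p_1,p_2),\qquad \langle u_2,A(p_2)(p_2-p_1)\rangle=1.$$

Then $\langle u_i-u_j,\tilde\eta(p_i,p_j)\rangle=0$ for all $i,j$. Apply Lemma 3.4(i) to both $(u_i)$ and $(-u_i)$. Since $A(z)(p_i-z)=\mu(z,p_i)A(p_i)(p_i-z)$, we obtain

$$0=\sum_it_i\langle u_i,A(z)(p_i-z)\rangle=t_1t_2\big[\mu(z,p_2)-\mu(z,p_1)\mu(p_1,p_2)\big].$$

Thus $\mu(z,p_2)=\mu(z,p_1)\mu(p_1,p_2)$. With $\mu(p,p)=1$, the identity also holds for collinear triples: if $r$ is off their line, then $\mu(p,q)=\mu(r,q)/\mu(r,p)$ on that line.

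Replace $A(p)$ by $\mu(0,p)A(p)$. Then $A(p)(p-q)=A(q)(p-q)$. This common value is skew in $(p,q)$ and affine in each variable. It therefore extends to an alternating bilinear map

$$\Phi:\hat V\times\hat V\to E,\qquad \hat V=V\times\mathbb R,\qquad \Phi((p,1),(q,1))=A(q)(p-q).$$

For $x,y\in X$ put $\hat x=(g(x),1)$ and $\Phi_y=\Phi(\cdot,\hat y)$. Then $\eta(x,y)\sim\Phi_y\hat x$, and $\Phi_y$ is onto $E$ with kernel $\mathbb R\hat y$.

*Step 3: boundedness of Φ.* We first show that

$$y\ne z,\quad w\in\eta(y,z)^\perp\quad\Longrightarrow\quad w\circ\Phi_z=w'\circ\Phi_y\ \text{ for some }w'\in E^*. \tag{6}$$

The functional $w\circ\Phi_z$ vanishes at $\hat y$, so it has such a factorization with $w'$ linear. The equation $w'(\eta(x,y))=0$ is equivalent to $\langle w,\eta(x,z)\rangle=0$, which is a closed condition on $x$. By (R2), $\ker w'$ is relatively closed in a neighbourhood of $0$. Hence $w'$ is continuous.

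Let $o=g^{-1}(0)$, fix $y\ne o$, and choose $w_0\in E^*$ with $\langle w_0,\Phi_y\hat o\rangle=1$. The map

$$\xi\mapsto(\Phi_o\xi,\langle w_0,\Phi_y\xi\rangle)$$

is a linear bijection $\hat V\to E\times\mathbb R$. Use it to make $\hat V$ a Banach space.

The functional $w\circ\Phi_y$ is continuous for $w=w_0$ and, by (6), for $w\in\eta(o,y)^\perp$. So it is continuous for all $w\in E^*$. If $z$ is off the line through $o,y$, then

$$E^*=\eta(o,z)^\perp+\eta(y,z)^\perp,$$

and (6) shows that every $w\circ\Phi_z$ is continuous. The corresponding vectors $\hat z$ span $\hat V$. By the closed graph theorem and skewness, Φ is separately continuous. Hence it is bounded.

*Step 4: the topology.* Let $x_n\to x$ in $X$. For each $y\ne x$ we have $\nu(\Phi_y\hat x_n)\to\nu(\Phi_y\hat x)$. The open mapping theorem gives

$$\operatorname{dist}\big(\nu(\hat x_n),\ \mathbb R_+\hat x+\mathbb R\hat y\big)\to0.$$

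So $(\nu(\hat x_n))$ is relatively compact. Using two points $y$ not collinear with $x$, we see that its only cluster point is $\nu(\hat x)$. Thus $x\mapsto\nu(\hat x)$ is continuous.

For $U\subset X$ put $\hat U=\{s\hat z:s>0,\ z\in U\}$. Let $U$ be the open ball of radius $r$ about $x$. We claim that $\hat U$ is a neighbourhood of $\hat x$.

Otherwise there are $\xi_n\to\hat x$ outside $\hat U$, and we may assume $\xi_n\notin\mathbb R\hat x$. Consider the part of the affine segment $[\hat x,\xi_n]$ that lies in the algebraically open convex cone $\hat X$. The corresponding points of $X$ fill either a segment from $x$ to a point outside $U$, or a whole half-line from $x$. By Lemma 3.1, one of them, say $x_n$, satisfies $\|x_n-x\|=r$. By construction $\nu(\hat x_n)\to\nu(\hat x)$. Since Φ is bounded,

$$\nu(\eta(x_n,y))\to\nu(\eta(x,y))\qquad(y\ne x).$$

Fix a unit vector $e$, and take $y_\pm$ within distance $r/2$ of $x$ with $\eta(y_\pm,x)\sim\pm e$. By (R3),

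$$m_U(r/2)\le\langle Hx_n-Hy_\pm,\nu(\eta(x_n,y_\pm))\rangle.$$

Add these two inequalities and let $n\to\infty$. Since $(Hx_n)$ is bounded, we get $2m_U(r/2)\le\langle Hy_+-Hy_-,e\rangle$. Letting $y_\pm\to x$ gives a contradiction, which proves the claim.

Hence $\hat X$ is open. The last coordinate of $\hat V$ is positive on $\hat X$, so it is continuous. Therefore $V\times\{0\}$ is closed, and $\Phi_o$ restricts to the Banach space isomorphism $A(0)$ from it onto $E$. Identify $V$ with $E$ by $A(0)$.

The first paragraph of this step now shows that $g$ is continuous, and the claim shows that it is open. Finally, with $B(p,q)=\Phi((p,0),(q,0))$, we have $\Phi((p,1),(q,1))=p-q+B(p,q)$. □

We can now prove the main result.

**Theorem 4.6.** *Let $E$ be reflexive with $\dim E\ge2$, and let $(H,\eta)$ be regular. The following are equivalent.*

(i) *Every graph-maximal η-monotone operator is general $(H,\eta)$-monotone.*

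(ii) *There are a homeomorphism $g$ of $X$ onto an open convex set $\Omega\subset E$ and a bounded alternating bilinear map $B:E\times E\to E$ such that*

$$\eta(x,y)\sim g(x)-g(y)+B(g(x),g(y))\qquad(x,y\in X).$$

*In this case each $A(p)=I+B(\cdot,p)$, $p\in\Omega$, is invertible, and the bijection*

$$\Theta:X\times E^*\to\Omega\times E^*,\qquad \Theta(x,u)=\big(g(x),A(g(x))^*u\big),$$

*identifies the η-monotone sets with the monotone subsets of $\Omega\times E^*$.*

*Proof.* Propositions 4.2 and 4.5 give (i)⇒(ii). Assume (ii). For $p=g(x)$ and $q=g(y)$,

$$\eta(x,y)\sim A(p)(p-q)=A(q)(p-q).$$

Thus $A(q)$ is injective by (R1) and onto by (R2). Moreover, $\langle u-v,\eta(x,y)\rangle$ has the sign of $\langle A(p)^*u-A(q)^*v,p-q\rangle$. This proves the assertion about Θ.

Let $M$ be graph-maximal. Since $\lambda M$ is also graph-maximal, it suffices to show that the nonempty range of $H+M$ is closed and open.

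If $a_n\in(H+M)(x_n)$ and $a_n\to a$, then Lemma 2.4(i) shows that $(x_n)$ is bounded, and then that it is Cauchy. As $M$ has closed graph, $a$ lies in the range. So the range is closed.

For openness, let $a_0=Hx_0+u_0$ with $u_0\in M(x_0)$. Take a closed ball $K\subset\Omega$ centred at $p_0=g(x_0)$. Choose $r>0$ such that $g(x)\in\operatorname{int}K$ whenever $\|x-x_0\|<r$. Let $m=m_{\{x_0\}}$ and suppose that $\|a-a_0\|<m(r)$. The map

$$F(p)=A(p)^*\big(H(g^{-1}p)-a\big)$$

is continuous and monotone on Ω. Let $T\subset E\times E^*$ be a maximal monotone extension of $\Theta(M)$, and let $N_K$ be the normal cone operator of $K$.

We use three classical facts about reflexive spaces [3, 20]:

- The sum of $N_K$ and a continuous monotone map on $K$ is maximal monotone.
- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.
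- A maximal monotone operator with bounded domain is onto.

They give $p\in K$, $\xi\in T(p)$ and $\zeta\in N_K(p)$ with $\xi+F(p)+\zeta=0$. Put $x=g^{-1}p$ and $u=a-Hx$, so that $\Theta(x,u)=(p,\xi+\zeta)$.

Since $T$ is monotone and $\langle\zeta,p-p_0\rangle\ge0$, the set $\{(x,u),(x_0,u_0)\}$ is η-monotone. Lemma 2.4(i) gives $m(\|x-x_0\|)<m(r)$. Hence $p\in\operatorname{int}K$ and $\zeta=0$. So $\Theta(x,u)\in T$, and $M\cup\{(x,u)\}$ is η-monotone. By maximality $u\in M(x)$, that is, $a\in(H+M)(x)$. □

The usual hypotheses (1) imply, with $\delta=\theta/(\tau\rho)$, the angle condition

$$\langle Hx-Hy,\eta(x,y)\rangle\ge\delta\,\|Hx-Hy\|\,\|\eta(x,y)\|\qquad(x,y\in X). \tag{7}$$

For $\eta(x,y)=x-y$ this is the δ-monotonicity studied by Kovalev [14]. It rules out the bilinear term.

**Theorem 4.7.** *Let $E$ be reflexive with $\dim E\ge2$. Let $(H,\eta)$ be regular and satisfy (1), or only (7) for some $\delta>0$. Then $(H,\eta)$ has the Minty property if and only if*

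$$\eta(x,y)\sim g(x)-g(y)\qquad(x,y\in X)$$

*for some homeomorphism $g$ of $X$ onto $E$. In this case the general $(H,\eta)$-monotone operators are exactly the operators $M=T\circ g$ with $T:E\rightrightarrows E^*$ maximal monotone, and*

$$(H+\lambda M)^{-1}=g^{-1}\circ(H\circ g^{-1}+\lambda T)^{-1}.$$

*Proof.* By Theorem 4.6 and Lemma 2.4(i), it suffices to show that every representation has $\Omega=E$ and $B=0$. On $E\times\mathbb R$ put

$$\Phi((p,s),(q,t))=tp-sq+B(p,q),$$

and define $\hat x$ and $\hat X$ as before. Fix $p_0\in\Omega$ and independent $k,l\in E$. Let

$$S=\operatorname{span}\{(p_0,1),(k,0),(l,0)\},\qquad \Gamma=S\cap\hat X.$$

Then Γ is a nonempty open convex cone in $S$. The points $x$ with $\hat x\in S$ form a $W$-set, where $W=\operatorname{span}\Phi(S\times S)$.

Let $b\ne0$ be a boundary point of Γ in $S$ at which there is a unique supporting plane $S_0$. This plane contains $0$ and $b$. Take $\xi_n\in\Gamma$ with $\xi_n\to b$, and $x_n\in X$ with $\hat x_n\sim\xi_n$. Then $\|Hx_n\|\to\infty$. Otherwise Lemma 2.4(ii) would give a subsequence converging to some $x\in X$, and $b\sim\hat x$ would lie in Γ.

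Let $w$ be a weak cluster point of $\nu(Hx_n)$. For $\zeta\in\Gamma$, take $y$ with $\hat y\sim\zeta$. Then (7) reads

$$\langle Hx_n-Hy,\Phi(\xi_n,\zeta)\rangle\ge\delta\|Hx_n-Hy\|\,\|\Phi(\xi_n,\zeta)\|.$$

Dividing by $\|Hx_n\|$ and passing to the limit, we obtain

$$\langle w,\Phi(b,\zeta)\rangle\ge\delta\|\Phi(b,\zeta)\|\qquad(\zeta\in\Gamma).$$

Since $\Phi(b,b)=0$, this inequality extends to the closure of $\Gamma+\mathbb Rb$, which is a half-space bounded by $S_0$. Applying it to $\pm\zeta\in S_0$ gives $\Phi(b,\zeta)=0$. As $\dim S_0=2$, the map Φ vanishes on $S_0\times S_0$.

At most one plane in $S$ has this last property. Indeed, Φ induces a linear map on the three-dimensional space $\Lambda^2S$. Its rank is at least two, because $A(p_0)k$ and $A(p_0)l$ are independent. Two such planes would give two independent elements of its kernel.

A closed convex set with nonempty interior in a finite-dimensional space is the intersection of its tangent half-spaces, that is, its supporting half-spaces at points with a unique supporting hyperplane [19, Theorem 18.8]. For the cone $\overline\Gamma\ne S$, the points of tangency may be taken nonzero. It follows that Γ is an open half-space of $S$, and that Φ vanishes on its boundary plane.

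The last coordinate is positive on Γ, so this plane is $\operatorname{span}\{(k,0),(l,0)\}$. Therefore $p_0+k\in\Omega$ and $B(k,l)=0$. As $k,l$ were arbitrary independent vectors, $\Omega=E$ and $B=0$. □

Remark 2.3 gives the following form of the result in the setting of [13].

**Corollary 4.8.** *Let $\mathcal H$ be a real Hilbert space of dimension at least two. Let $\eta:\mathcal H\times\mathcal H\to\mathcal H$ be skew and of class $C^1$, with*

$$\|\eta(x,y)\|\le\tau\|x-y\|,\qquad \langle x-y,\eta(x,y)\rangle\ge\theta\|x-y\|^2$$

*for some $\tau,\theta>0$. Then $I+\lambda M$ is onto for all graph-maximal $M$ and all $\lambda>0$ if and only if $\eta(x,y)\sim g(x)-g(y)$ for a homeomorphism $g$ of $\mathcal H$ onto itself.*

## 5. Remarks on Maximal η-Monotone Operators

If $\eta(x,y)\sim g(x)-g(y)$, then $\eta(x,y)$, $\eta(y,z)$ and $\eta(x,z)$ are always linearly dependent. Under the hypotheses of Theorem 4.7, a single triple of points can therefore disprove the Minty property.

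**Example 5.1.** On $\mathbb R^3$ let $H=I$ and

$$\eta(x,y)_i=x_i-y_i+\tfrac12\sin(x_i-y_i)\qquad(i=1,2,3).$$

This kernel is analytic and skew, and it satisfies (1) with $\tau=3/2$ and $\theta=1/2$. Take $x=(\frac\pi2,\frac\pi2,0)$, $y=0$ and $z=(0,-\frac\pi2,-\frac\pi2)$. With $a=(\pi+1)/2$,

$$\eta(x,y)=(a,a,0),\qquad \eta(y,z)=(0,a,a),\qquad \eta(x,z)=(a,\pi,a).$$

The determinant of these vectors is $a^2(2a-\pi)\ne0$. By Corollary 4.8, some graph-maximal operator fails the range condition. So the equivalence stated after [1, Definition 2.4] is false even for analytic kernels satisfying (1). This does not affect results that assume the range condition directly.

**Example 5.2.** Let $\mathcal H$ be a Hilbert space of dimension at least three, and let $P$ be the orthogonal projection onto an oriented three-dimensional subspace. Put $H=I$ and

$$\eta(x,y)=x-y+Px\times Py.$$

Then

$$\langle x-y,\eta(x,y)\rangle=\|x-y\|^2,\qquad \|\eta(x,y)\|\le(1+\|y\|)\|x-y\|.$$

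Also, $\eta(\cdot,y)$ is affine with coercive linear part. So the pair is regular, and it has the Minty property by Theorem 4.6.

For orthonormal $e_1,e_2$ in the range of $P$, the vectors $\eta(e_1,0)$, $\eta(0,e_2)$ and $\eta(e_1,e_2)$ are independent. Hence no map $g$ satisfies $\eta(x,y)\sim g(x)-g(y)$. Thus $B$ cannot be omitted from Theorem 4.6, and (7) cannot be omitted from Theorem 4.7.

**Remark 5.3.** Condition (ii) of Theorem 4.6 does not mention $H$. Among regular pairs, the Minty property therefore depends on η alone. If it fails for one choice of $H$, no other regular choice restores it.

**Remark 5.4.** Multiplying η by a positive function does not change the notions in Definition 2.1. So Theorem 4.6 applies whenever some positive multiple of η forms a regular pair with $H$. We do not know whether (R2) can be dropped from the implication (i)⇒(ii), and we make no claim about discontinuous or non-skew kernels.
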